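# Admissible Box–Cox Exponents for Optimally Weighted Estimators of Bivariate Extreme Value Copulas with Known Margins

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A bivariate extreme value copula describes the limiting dependence between two component-wise maxima. We suppose throughout that the margins are known and have been transformed to unit exponentials. By Pickands [11], an observation $(X,Y)$ then satisfies

$$\Pr(X>x,Y>y)=e^{-\ell(x,y)},\qquad \ell(x,y)=(x+y)A\Big(\frac{y}{x+y}\Big),\tag{1}$$

where the dependence function $A$ is convex and $\max(1-t,t)\le A(t)\le1$. Two standard examples are the logistic model of Gumbel [7] and the model of Marshall and Olkin [8]:

$$A(t)=\{(1-t)^\alpha+t^\alpha\}^{1/\alpha},\qquad \alpha\ge1,\tag{2}$$

$$A(t)=1-\theta\min(1-t,t),\qquad 0\le\theta\le1.\tag{3}$$

The classical nonparametric estimators of $A(t)$ use the exponential variable $\xi(t)=\min\{X/(1-t),Y/t\}$. Pickands [11] and Deheuvels [4] average $\xi(t)$, and the estimator of Capéraà, Fougères and Genest (CFG) [3] averages $\log\xi(t)$. Both can be corrected by weighted marginal averages. Segers [12] found the variance-minimizing weights and showed that CFG is the better of the two under independence. Genest and Segers [5] conjectured the same ordering for every $A$. Gudendorf and Segers [6] showed that the optimal weights can be estimated by least squares at no asymptotic cost. For unknown margins, wider families were studied by Bücher *et al.* [2] and Peng *et al.* [10].

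Suzukawa [13] joined the two classical types by applying the Box and Cox [1] transformation with exponent $\lambda\ge0$ to $\xi(t)$. CFG corresponds to $\lambda=0$ and Pickands to $\lambda=1$. Without weights the best exponent is $1$. With optimal weights, the efficiency curves computed in [13] for several cases of (3) all peaked below $0.4$. This raises a question about the class as a whole: when nothing is known about $A$, which exponents can be ruled out?

We answer it for optimally weighted estimators, compared by pointwise asymptotic variance. The answer involves the function

$$C(\lambda)=\frac{\Gamma(1+2\lambda)}{\Gamma(1+\lambda)\Gamma(2+\lambda)},\tag{4}$$

which interpolates the Catalan numbers. It is strictly log-convex, and $C(0)=C(1)=1$. Its minimizer $\lambda^*$ solves $\psi(\lambda+2)-\psi(\lambda+1/2)=\log4$, where $\psi$ is the digamma function. Numerically,

$$\lambda^*\approx0.416,\qquad C(\lambda^*)\approx0.845.$$

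We prove that **an exponent is admissible within the class if and only if $0\le\lambda\le\lambda^*$**. The main step is a monotonicity theorem, valid for every $A$ at every $t$ with $A(t)>\max(1-t,t)$. The minimal variance divided by $C(\lambda)$ is strictly increasing on $[0,1]$, and the minimal variance itself is strictly increasing on $[\lambda^*,\infty)$. No smoothness or symmetry of $A$ is needed. This gives a sharp inequality between any two exponents in $[0,1]$. Its special case for the exponents $0$ and $1$ is the optimal-weight part of the conjecture in [5].

Section 2 expresses the minimal variance through a convex set in the plane. Section 3 gives the monotonicity theorem. Section 4 uses the models (2) and (3) to show that the bounds are sharp and to identify the admissible exponents, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. The minimal asymptotic variance

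Let $\varphi_\lambda(x)=(x^\lambda-1)/\lambda$, with $\varphi_0=\log$, and put $\varphi^\circ_\lambda=\varphi_\lambda-E[\varphi_\lambda(X)]$. Fix $t\in(0,1)$ and weights $a,b$. The estimator of [13] is defined by

$$\varphi_\lambda\{1/\hat A_\lambda(t;a,b)\}=\frac{\bar T_n}{\Gamma(1+\lambda)},\qquad T=\varphi^\circ_\lambda\{\xi(t)\}-a\varphi^\circ_\lambda(X)-b\varphi^\circ_\lambda(Y),\tag{5}$$

where $\bar T_n$ is the mean of $T$ over $n$ independent observations. By Theorem 4 of [13], $\sqrt n\{\hat A_\lambda(t;a,b)-A(t)\}$ is asymptotically centered normal with variance $A(t)^{2+2\lambda}\mathrm{Var}[T]/\Gamma(1+\lambda)^2$. We study

$$V_\lambda(t)=\frac{A(t)^{2+2\lambda}}{\Gamma(1+\lambda)^2}\min_{a,b}\mathrm{Var}[T].\tag{6}$$

We say that $\mu\ge0$ *dominates* $\lambda\ge0$ if $V_\mu(t)\le V_\lambda(t)$ for all $A$ and $t$, with strict inequality in at least one case. An exponent is *admissible* if no exponent dominates it.

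If $A(t)=\max(1-t,t)$, then $\xi(t)$ is almost surely a constant multiple of $X$ or of $Y$, and $V_\lambda(t)=0$ for all $\lambda$. We therefore assume from now on that

$$A(t)>\max(1-t,t).\tag{7}$$

The variance (6) can then be attained without knowing $A$. As in [6], take for $a,b$ the least squares slopes of $\varphi_\lambda\{\xi(t)\}$ on $\varphi_\lambda(X)$ and $\varphi_\lambda(Y)$. They are consistent and multiply averages of order $O_p(n^{-1/2})$, so Slutsky's lemma applies.

Let $K=\{(x,y)\in[0,\infty)^2:\ell(x,y)\le1\}$. The point $(p_1,p_2)=(1-t,t)/A(t)$ satisfies $0<p_i<1$ and $p_1+p_2\ge1$. It divides the outer boundary of $K$ into two arcs,

$$x_1(y)=\max\{x:(x,p_2y)\in K\},\qquad x_2(y)=\max\{x:(p_1y,x)\in K\},\qquad 0\le y\le1.$$

Below, $i\in\{1,2\}$, $j=3-i$, and unmarked sums and products run over $i$. A dot denotes differentiation in $\lambda$. Put $L=-\varphi_\lambda$ and

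$$P_i=p_i^\lambda,\quad h_i=L(p_i),\quad k_i(y)=L\{x_i(y)\},\quad d_i=\int_0^1y^{\lambda-1}k_i(y)\,dy,$$

$$m_i=\frac{d_i}{h_i},\quad \omega_i=-\frac{\dot h_i}{h_i},\quad g=\frac{\Gamma(1+\lambda)^2}{\Gamma(1+2\lambda)},\quad D=\frac{1-g}{\lambda^2},$$

with $D=\pi^2/6$ at $\lambda=0$. Note that $P_i+\lambda h_i=1$.

The first lemma is a geometric form of Corollary 3 of [13]. For $\lambda=1$, the link between covariance and the area of $K$ goes back to Tawn [14] and Molchanov [9].

**Lemma 1.** *Assume (7). Each $x_i$ is continuous, concave and nonincreasing, with $x_i(0)=1$ and $x_i(1)=p_i$. There are $\tau_1,\tau_2>0$ such that*

$$x_i(y)\le p_i\{1+\tau_i(1-y)\},\qquad \tau_1\tau_2=1.\tag{8}$$

*For $\lambda\ge0$ we have $V_\lambda(t)=A(t)^2w/g$, where $w$ is the minimum of*

$$W(a_1,a_2)=D(a_1+a_2-1)^2+2a_1d_1+2a_2d_2-2a_1a_2d_0\tag{9}$$

*and*

$$d_0=h_1h_2+P_2d_1+P_1d_2\in(0,D].\tag{10}$$

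*The number $d_0$ does not depend on $t$, and $w$ is continuous in $\lambda\ge0$.*

From here on, $(a_1,a_2)$ denotes the minimizer of $W$, and

$$\eta=a_1+a_2-1,\qquad c_i=a_i(1-a_jP_j),\qquad U=a_1a_2h_1h_2.$$

**Lemma 2.** *Assume (7). Then $0<a_i<1$ and*

$$(2D-d_0)\eta=h_1h_2(1-\lambda m_1-\lambda m_2),\qquad w=\sum a_id_i-D\eta,\tag{11}$$

$$c_id_i=U(1+P_im_j/h_i)-a_iD\eta,\tag{12}$$

$$(1-a_1)(1-a_2)=a_1a_2-\eta\ge a_1a_2(1-d_0/D).\tag{13}$$

*For $\lambda>0$ and any real $\vartheta$,*

$$\frac{\dot w+\vartheta w}2=\frac{\dot D+\vartheta D}2\eta^2+\sum c_i(\dot d_i+\vartheta d_i)+U\Big[\sum\{m_i+\omega_i(1-\lambda m_j)\}-\vartheta\Big].\tag{14}$$

## 3. Monotonicity in the exponent

To use (14) we need lower bounds for $\dot d_i$. The function $k_i$ is convex when $\lambda\le1$, but need not be when $\lambda>1$, so we treat the two ranges separately.

For $0<\lambda\le1$, put

$$f_i=(1+\lambda)d_i,\qquad \delta_i=f_i/h_i,\qquad \epsilon_i=1-\delta_i,$$

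$$r_i=(1+\lambda)\omega_i,\qquad \zeta_i=\min(1,1/r_i),\qquad \kappa_i=\tfrac23\omega_i(1-\zeta_i\epsilon_i).$$

**Lemma 3.** *Assume (7) and $0<\lambda\le1$. Then*

$$-\dot D\le\frac{2D}{1+\lambda},\qquad (1+\lambda)^2D\ge\frac32,\qquad (1+\lambda)^2h_1h_2\le1.\tag{15}$$

*Moreover $0<\delta_i\le1$ and*

$$\dot f_i\ge(1-r_i)_+\frac{h_i^2\epsilon_i^2}{2\tau_i}-\kappa_if_i.\tag{16}$$

For $\lambda\ge1$, put

$$z_i=\frac{1-p_i}{p_i\tau_i},\qquad \underline m_i=\frac{z_i}{2+(\lambda+1)z_i}.$$

**Lemma 4.** *Assume (7) and $\lambda\ge1$. Then*

$$-\dot D\le D\min(1,2\sqrt D),\qquad 1/D\le1+\lambda^2.\tag{17}$$

*Moreover $0<z_i\le1$, $m_i\ge z_i/(\lambda+1)$ and*

$$\frac{\dot d_i+d_i}{h_i}\ge\max\Big\{0,\ m_i\Big(1-\omega_i-\frac1\lambda\Big),\ \underline m_i-\omega_im_i\Big\}.\tag{18}$$

The two arcs are linked by their common supporting line. Since $\tau_1\tau_2=1$, its unknown slope cancels when their bounds are combined. This leads to the main result.

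**Theorem 5.** *Let $A$ be any dependence function, and let $t$ satisfy (7). As functions of $\lambda$:*

(i) *$V_\lambda(t)/C(\lambda)$ is strictly increasing on $[0,1]$, with positive derivative on $(0,1]$;*

(ii) *$V_\lambda(t)$ is strictly increasing on $[\lambda^*,\infty)$.*

**Corollary 6.** *Under (7), every minimizer of $\lambda\mapsto V_\lambda(t)$ on $[0,\infty)$ lies in $[0,\lambda^*)$. Furthermore,*

$$V_\mu(t)>\frac{C(\mu)}{C(\lambda)}V_\lambda(t),\qquad 0\le\lambda<\mu\le1,\tag{19}$$

$$\min_{\lambda\ge0}V_\lambda(t)\ge C(\lambda^*)V_0(t).\tag{20}$$

Since $C\le1=C(1)$ on $[0,1]$, inequality (19) shows that, with optimal weights, every exponent in $[0,1)$ dominates the Pickands exponent. By (20), no exponent reduces the variance of the optimally weighted CFG estimator by more than the fraction $1-C(\lambda^*)\approx0.155$, even if it is chosen with knowledge of $A$ and $t$.

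## 4. Asymptotic comparison under the logistic and Marshall–Olkin models

For $\alpha\ge1$, let

$$C_\alpha(\lambda)=\frac{\Gamma(1+2\lambda)}{(\alpha+\lambda)\Gamma(1+\lambda)^2},$$

so that $C_1=C$.

**Lemma 7.** *Fix $\lambda\ge0$. Under the logistic model (2),*

$$V_\lambda(t)\sim\frac{2t^\alpha}{\alpha}C_\alpha(\lambda)\qquad(t\downarrow0).$$

*Under the Marshall–Olkin model (3),*

$$V_\lambda(1/2)\sim\frac{1-\theta}4C(\lambda)\qquad(\theta\uparrow1).$$

Thus $C$ is itself a limit of rescaled variance curves. As $\alpha$ increases from $1$ to $\infty$, the minimizer of $C_\alpha$ passes through all of $(0,\lambda^*]$.

**Theorem 8.** *For the estimators (5), with known margins and optimal weights:*

(i) *An exponent $\lambda\ge0$ is admissible if and only if $\lambda\le\lambda^*$. Every larger exponent is dominated by $\lambda^*$.*

(ii) *The constants in (19) and (20) cannot be increased.*

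(iii) *Under (3), the minimizers of $\lambda\mapsto V_\lambda(1/2)$ tend to $\lambda^*$ as $\theta\uparrow1$.*

In particular, the exponents $1/5$ and $1/3$ considered in [13] are admissible, and so is the CFG exponent $0$. The empirical bound $0.4$ of [13] is slightly exceeded under very strong dependence. Also, the advantage of $\lambda=0$ under independence, seen there at $t=1/4$ and $t=1/2$, does not extend to the ends of the interval. By Lemma 7 with $\alpha=1$, any fixed $\lambda\in(0,1)$ is better than $0$ when $t$ is small enough.

## 5. Concluding Remarks

With known margins and optimal weights, the choice of exponent reduces to the interval $[0,\lambda^*]$, and dominance cannot reduce it further. Because the comparison is pointwise, larger exponents can also be discarded when the variance is integrated over $t$. Admissibility here is relative to the class (5). We have not treated fixed weights, such as those recommended in [13], rank-based estimators, or finite samples.

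The restriction to two variables matters. Take $N$ independent unit exponentials $X_1,\dots,X_N$, and estimate the dependence function at the center of the simplex from $Z=N\min(X_1,\dots,X_N)$. The pair $(X_1,Z)$ has the law of $(Y,\xi(1/N))$ under independence. The proof of Lemma 7 therefore gives $\mathrm{Cor}[\varphi_\lambda(X_1),\varphi_\lambda(Z)]=O(N^{-1}\log N)$. The $N$ marginal corrections together remove a vanishing fraction of the variance, which tends to $D/g$. This limit is uniquely minimized at $\lambda=1$, so in high dimension the Pickands exponent can beat any other fixed exponent.

## Appendix

We use two elementary facts repeatedly. First, the duplication formula gives

$$-\dot g/g=\log4+\psi(\lambda+\tfrac12)-\psi(\lambda+1).\tag{21}$$

This is strictly increasing, vanishes at $\lambda=0$ and equals $1$ at $\lambda=1$. Hence each $C_\alpha=1/\{(\alpha+\lambda)g\}$ is strictly log-convex.

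Second, differentiating $L(x)=\int_x^1u^{\lambda-1}du$ and substituting $v=L(u)$ gives

$$-\dot L=\Psi(L),\qquad \Psi(v)=\sum_{n\ge2}\frac{\lambda^{n-2}v^n}{n(n-1)}.$$

Thus $\Psi(v)/v^2$ is nondecreasing and at least $1/2$. Since $\Psi(h_i)=h_i\omega_i$ and $\lambda h_i<1$,

$$\frac12\le\frac{\omega_i}{h_i}\le\frac{1+\lambda h_i}2=1-\frac{P_i}2.\tag{22}$$

By *Chebyshev's inequality* we mean that reweighting a distribution by a nondecreasing function does not decrease the mean of a nondecreasing function.

**Proof of Lemma 1.**

The function $\ell$ is convex and nondecreasing in each variable. Hence $K$ is convex and lies between the triangle $\{x+y\le1\}$ and the unit square, and $x_i$ is concave and nonincreasing with $x_i(0)=1$.

Write a supporting half-plane at $(p_1,p_2)$ as $q_1x/p_1+q_2y/p_2\le1$, with $q_1+q_2=1$. It contains $(1,0)$ and $(0,1)$, so $q_i\le p_i<1$ and both $q_i$ are positive. This gives (8) with $\tau_i=q_j/q_i$. It follows that $x_i(1)=p_i$ and $x_i(y)\ge1-(1-p_i)y$, and so $x_i$ is continuous at both endpoints.

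Let $\lambda>0$. Suppose that $(X',Y')$ has a law of the form (1), with function $\ell'$ and set $K'$. By homogeneity,

$$E[(X'Y')^\lambda]=\lambda^2\iint(xy)^{\lambda-1}e^{-\ell'(x,y)}dx\,dy=\lambda^2\Gamma(1+2\lambda)\iint_{K'}(xy)^{\lambda-1}dx\,dy.$$

Therefore

$$\frac{\mathrm{Cov}[\varphi_\lambda(X'),\varphi_\lambda(Y')]}{\Gamma(1+2\lambda)}=D-d(K'),\qquad d(K')=\iint_{[0,1]^2\setminus K'}(xy)^{\lambda-1}dx\,dy.$$

The independent case shows that $d(K')\le D$ and

$$D=\iint_{[0,1]^2\cap\{x+y>1\}}(xy)^{\lambda-1}dx\,dy=\int_0^1y^{\lambda-1}L(1-y)\,dy.\tag{23}$$

Put $Z=A(t)\xi(t)=\min(X/p_1,Y/p_2)$. The pairs $(X,Z)$ and $(Y,Z)$ have laws of the form (1), with sets $K_i=\{0\le y\le1,\ 0\le x\le x_i(y)\}$, and $d(K_i)=d_i$.

The set $[0,1]^2\setminus K$ consists of the rectangle $(p_1,1]\times(p_2,1]$, a part with $y\le p_2$ and a part with $x\le p_1$. These contribute $h_1h_2$, $P_2d_1$ and $P_1d_2$, so $d(K)=d_0$. Consequently

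$$\mathrm{Var}[\varphi_\lambda(Z)-a_1\varphi_\lambda(X)-a_2\varphi_\lambda(Y)]=\Gamma(1+2\lambda)W(a_1,a_2)$$

for all real $a_1,a_2$. Since $\varphi_\lambda\{\xi(t)\}-A(t)^{-\lambda}\varphi_\lambda(Z)$ is constant, $V_\lambda(t)=A(t)^2w/g$.

The case $\lambda=0$ follows by dominated convergence, using $k_i(y)\le-\log(1-y)$. Because $0<d_0\le D$, the Hessian of $W$ is positive definite. The minimizer and $w$ are therefore continuous for $\lambda\ge0$ and differentiable for $\lambda>0$. $\square$

**Proof of Lemma 2.**

The normal equations are

$$a_jd_0=d_i+D\eta.\tag{24}$$

Since $k_i\le h_i$, we have $0<m_i$ and $\lambda m_i\le1$. Hence

$$d_0-d_j=h_1h_2(1-\lambda m_j)+P_jd_i>0.\tag{25}$$

Put $\rho_0=1-d_0/D$ and $\rho_i=1-d_i/D$, so that $0\le\rho_0<\rho_i<1$. Equations (24) read $a_i+\rho_0a_j=\rho_i$. Thus $a_i=(\rho_i-\rho_0\rho_j)/(1-\rho_0^2)>0$, and then $a_i\le\rho_i<1$.

Adding the equations (24) gives the first part of (11). Multiplying (24) by $a_i$ and using (10) gives (12). Summing the multiplied equations gives

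$$2a_1a_2d_0=\sum a_id_i+(1+\eta)D\eta.$$

With (9), this yields the second part of (11). It also yields $2a_1a_2d_0=w+2D\eta+D\eta^2\ge2D\eta$, which is (13).

Finally, $W/2=D\eta^2/2+\sum c_id_i-U$. At the minimizer we may differentiate with $a_1,a_2$ held fixed. Using $\dot h_i=-h_i\omega_i$ and $\dot P_i=-h_i(1-\lambda\omega_i)$, we obtain (14). $\square$

**Proof of Lemma 3.**

By the symmetry of (23), $-\dot D/D$ is twice the mean of $-\log y$ under the density proportional to $y^{\lambda-1}L(1-y)$. For $\lambda\le1$, the ratio $L(1-y)/y$ is nondecreasing. By Chebyshev's inequality the mean is at most $1/(1+\lambda)$, its value under the density $(1+\lambda)y^\lambda$. This proves the first bound in (15). It also shows that $(1+\lambda)^2D$ is nondecreasing on $[0,1]$, and so is at least $\pi^2/6>3/2$.

Since $p_1+p_2\ge1$, we have $\prod(1-p_i)\le\min(1/4,\,p_1p_2)$. With $-\log p\le(1-p)/\sqrt p$, this gives $\prod(-\log p_i)\le1/2$. Hölder's inequality gives $h_i\le(-\log p_i)^{1-\lambda}(1-p_i)^\lambda$. Hence $h_1h_2\le2^{-1-\lambda}\le(1+\lambda)^{-2}$.

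For (16), drop the index $i$ and write $\beta=1+\lambda$. The function $k$ is convex, with $k(0)=0$ and $k(1)=h$, so $0<\delta\le1$. By (8), $k'(1-)\le P\tau\le\tau$. Put

$$R=\int_0^1\frac{\partial(\beta y^{\lambda-1})}{\partial\lambda}k(y)\,dy,\qquad Q=\beta\int_0^1y^{\lambda-1}\{k(y)/h\}^2dy.$$

Since $-\dot k=\Psi(k)\le\omega k^2/h$,

$$\dot f\ge R-h\omega Q.\tag{26}$$

We establish three bounds:

$$R\ge\frac{h^2\epsilon^2}{2\tau},\qquad Q\le\frac23\delta,\qquad Q\le\frac23\delta^2+\frac{\beta R}h.\tag{27}$$

*First bound.* Write $k(y)=\int(y-s)_+\,\nu(ds)$, where $\nu$ is a measure on $[0,1)$ of mass at most $\tau$. Direct integration gives

$$\beta\int_s^1y^{\lambda-1}(y-s)\,dy=1-s-sL(s).$$

This identity and its derivative in $\lambda$, integrated against $\nu$, give

$$h\epsilon=\int sL(s)\,\nu(ds),\qquad R=\int s\Psi\{L(s)\}\,\nu(ds)\ge\frac12\int sL(s)^2\,\nu(ds).$$

The bound follows from the Cauchy–Schwarz inequality.

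*Second bound.* For $0\le u\le1$, the function $y_u=\max\{y:k(y)\le hu\}$ is concave. Hence $S(u)=L(y_u)$ is convex with $S(1)=0$, and $S(u)/(1-u)$ is nonincreasing. Now $\delta=\beta\int_0^1S(u)\,du$ and $Q=\beta\int_0^12uS(u)\,du$. By Chebyshev's inequality, $Q/\delta$ is at most the mean of $2u$ under the density $2(1-u)$, which is $2/3$.

*Third bound.* By convexity, $G(y)=k(y)/(hy)$ is a distribution function on $[0,1]$, possibly with an atom at $0$. With $H(s)=-s^\beta\log s$,

$$\delta=\int(1-s^\beta)\,dG(s),\qquad \frac Rh=\int H\,dG,$$

$$Q=\frac\beta{\beta+1}\iint\{1-\max(s,v)^{\beta+1}\}\,dG(s)\,dG(v).$$

For $s\le v$,

$$\begin{aligned}1-v^{\beta+1}-(1-s^\beta)(1-v^\beta)&=v^\beta(1-v)+s^\beta(1-v^\beta)\\&\le H(v)+\beta\min\{H(s),H(v)\}\\&\le\tfrac12(\beta+1)\{H(s)+H(v)\}.\end{aligned}$$

Integration gives $Q\le\beta\delta^2/(\beta+1)+\beta R/h$, and $\beta/(\beta+1)\le2/3$.

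Now combine the second and third bounds of (27) with weights $1-\zeta$ and $\zeta$. Then (26) becomes $\dot f\ge(1-r)_+R-\kappa f$, and the first bound gives (16). $\square$

**Proof of Lemma 4.**

By (23), $D$ is log-convex. By (21), $-\dot D/D=2/\lambda+\dot g/(1-g)$ equals $1$ at $\lambda=1$, so it is at most $1$ for $\lambda\ge1$. Also $-\lambda\dot g\ge g$, so the arithmetic–geometric mean inequality gives

$$-\frac{\dot D}D\le\frac1\lambda\Big(3-\frac1{1-g}\Big)\le\frac{2\sqrt{1-g}}\lambda=2\sqrt D.$$

Since $\mathrm{Cov}[\varphi_\lambda(X),X]=\Gamma(1+\lambda)$, the Cauchy–Schwarz inequality gives $g\le D$ for all $\lambda\ge0$, with equality only at $\lambda=1$. Thus $1=g+\lambda^2D\le(1+\lambda^2)D$, and (17) is proved.

For (18), drop the index $i$.

*First bound.* Put $\Phi(y)=L(1-y)$. The function

$$M(y)=\frac{\Phi(y)}{y\Phi'(y)}=\int_0^1\Big(\frac{1-sy}{1-y}\Big)^{\lambda-1}ds$$

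is nondecreasing. For any set $K'$ as in the proof of Lemma 1, the function $u(y)=1-\max\{x:(x,y)\in K'\}$ is convex, and $0\le u(y)\le y$. Almost everywhere on $\{u>0\}$,

$$\frac d{dy}\log\Phi\{u(y)\}=\frac{u'}{uM(u)}\ge\frac1{yM(y)}=\frac d{dy}\log\Phi(y).$$

Hence $\Phi\{u(y)\}/\Phi(y)$ is nondecreasing. In particular, so is $k/\Phi$.

Consider the density proportional to $(xy)^{\lambda-1}$ on $[0,1]^2\setminus K'$. Its $y$-marginal is proportional to $y^{\lambda-1}\Phi\{u(y)\}$. By Chebyshev's inequality and (23), the mean of $-\log y$ is at most $-\dot D/(2D)\le1/2$. Exchanging the coordinates gives the same bound for $-\log x$. Taking $K'=K_i$, we obtain $\dot d+d\ge0$.

*Second bound.* Since $\Psi(k)\le\omega k$,

$$\dot d+d\ge\int_0^1y^{\lambda-1}(1+\log y)k(y)\,dy-\omega d.\tag{28}$$

As $k$ is nondecreasing, Chebyshev's inequality shows that the integral is at least $(1-1/\lambda)d$.

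*Third bound.* We first show that

$$\int_0^1y^{\lambda-1}(1+\log y-y^2)k(y)\,dy\ge0.\tag{29}$$

The function $y^{\lambda-2}k(y)$ is the product of $\{y(1-y)\}^{\lambda-1}$ and the nondecreasing function $Mk/\Phi$. Decomposing both factors into level sets shows that it is a mixture of indicators of intervals $(s,v)$ with $s+v\ge1$. On such an interval,

$$\int_s^vy(1+\log y-y^2)\,dy=\Xi(s)-\Xi(v),$$

where

$$\Xi(y)=\frac{y^2}4(y^2-1-2\log y)=\frac{y^2(1-y)^2}2\Big\{1+\sum_{n\ge3}\frac{(1-y)^{n-2}}n\Big\}.$$

Since $s(1-s)\ge v(1-v)$ and the factor in braces is decreasing, $\Xi(s)\ge\Xi(v)$. This proves (29).

Setting $y=0$ in (8) gives $z\le1$. Concavity of $\Phi$ and (8) give

$$\frac{k(y)}h\ge\frac{1-x(y)}{1-p}\ge\Big(1-\frac{1-y}z\Big)_+.$$

Using $1-zs\ge(1-s)^z$, we obtain, for every $\sigma\ge0$,

$$\frac1h\int_0^1y^\sigma k(y)\,dy\ge z\int_0^1(1-zs)^\sigma(1-s)\,ds\ge\frac z{2+\sigma z}.$$

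The choice $\sigma=\lambda-1$ gives $m\ge z/(\lambda+1)$. The choice $\sigma=\lambda+1$, with (28) and (29), gives the third bound. $\square$

**Proof of Theorem 5 (i).**

Let $F=(1+\lambda)w$, so that $V_\lambda(t)/C(\lambda)=A(t)^2F$. By continuity at $0$, it suffices to show that $\dot F>0$ for $0<\lambda\le1$.

Take $\vartheta=1/(1+\lambda)$ in (14) and multiply by $1+\lambda$. Since $\delta_1+\delta_2-1=\delta_1\delta_2-\epsilon_1\epsilon_2$,

$$\frac{\dot F}2=\frac{D+(1+\lambda)\dot D}2\eta^2+\sum c_i\dot f_i+U\Big\{\delta_1\delta_2-\epsilon_1\epsilon_2+\sum(r_i\epsilon_j+\omega_i\delta_j)\Big\}.$$

Equation (12) can be written as

$$c_if_i=U\{(1+\lambda)\epsilon_j+(1+1/h_i)\delta_j\}-(1+\lambda)a_iD\eta.$$

Inserting (16) and this identity gives $\dot F/2\ge T_1+T_2+T_3$, where

$$\begin{aligned}T_1&=\tfrac12\{D+(1+\lambda)\dot D\}\eta^2+(1+\lambda)D\eta\sum a_i\kappa_i,\\T_2&=U\sum\delta_j\{\delta_i/2+\omega_i-\kappa_i(1+1/h_i)\},\\T_3&=\sum c_i(1-r_i)_+\frac{h_i^2\epsilon_i^2}{2\tau_i}-U\epsilon_1\epsilon_2+U\sum\epsilon_j\Big\{\frac{r_i}3+\frac23\epsilon_i\min(r_i,1)\Big\}.\end{aligned}$$

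*The term $T_1$ is nonnegative.* We have $\lambda m_i=\lambda\delta_i/(1+\lambda)\le1/2$, so $\eta\ge0$ by (11). By (22), $\kappa_i\ge h_i\delta_i/3=(1+\lambda)d_i/3$. Since $w\ge0$, (11) also gives $\sum a_id_i\ge D\eta$. Hence, by (15),

$$T_1\ge D\eta^2\{-\tfrac12+\tfrac13(1+\lambda)^2D\}\ge0.$$

*The term $T_2$ is positive.* With $h_i,\omega_i,\zeta_i$ held fixed, the expression in braces is affine in $\delta_i$, so we check it at $0$ and $1$. By (22), $r_i\le1+h_i$, and therefore $(1-\zeta_i)(1+1/h_i)\le1$. The value at $\delta_i=0$ is thus at least $\omega_i/3>0$. The value at $\delta_i=1$ is

$$\frac13\Big(\frac32+\omega_i-\frac{2\omega_i}{h_i}\Big)\ge\frac13\Big(\frac32+\frac{\lambda h_i}2-1-\lambda h_i\Big)=\frac{P_i}6>0.$$

*The term $T_3$ is nonnegative.* This is clear if $\epsilon_1\epsilon_2=0$. Otherwise put

$$B=\sum\Big\{\frac{r_i}{3\epsilon_i}+\frac23\min(r_i,1)\Big\}\ge\sum\min(r_i,1).$$

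The last two terms of $T_3$ equal $-U\epsilon_1\epsilon_2(1-B)$, so we may assume $B<1$. Then $r_i<1$ and $(1-r_1)(1-r_2)\ge1-B$.

By (15) and (22), $(1+\lambda)^2h_1h_2\le(1+\lambda)\sqrt{h_1h_2}\le r_1+r_2$ and $(1+\lambda)^2d_i\le2r_i\delta_i$. Using also $4\delta_i\epsilon_i\le1$, we find

$$\frac{d_0}D\le\frac23(1+\lambda)^2(h_1h_2+d_1+d_2)\le\sum\Big(\frac23r_i+\frac43r_i\delta_i\Big)\le B.$$

Since $c_i\ge a_i(1-a_j)$, inequality (13) now gives $c_1c_2\ge(a_1a_2)^2(1-B)$. By the arithmetic–geometric mean inequality and $\tau_1\tau_2=1$, the first sum in $T_3$ is at least

$$h_1h_2\epsilon_1\epsilon_2\sqrt{c_1c_2(1-r_1)(1-r_2)}\ge U\epsilon_1\epsilon_2(1-B).$$

Thus $T_3\ge0$, and $\dot F>0$. $\square$

**Proof of Theorem 5 (ii).**

By part (i), $F$ is positive and increasing on $[\lambda^*,1]$. So is $C$, and the claim follows on this interval. For $\lambda\ge1$ we show that

$$\dot w+w\ge0.\tag{30}$$

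This suffices, because $e^\lambda w$ is then positive and nondecreasing, while $e^{-\lambda}/g$ is strictly increasing on $[1,\infty)$ by (21). We use (14) with $\vartheta=1$.

*Case $\eta\le0$.* By (11), $\lambda m_1+\lambda m_2\ge1$. The first two terms of (14) are nonnegative by Lemma 4. Since $\lambda\omega_i\le1$, the square bracket is at least $\omega_1+\omega_2-1$. We may therefore assume $\omega_1+\omega_2<1$.

We have $c_i\ge a_ia_j(1-P_j)=\lambda U/h_i$. The first two bounds in (18) give

$$c_i(\dot d_i+d_i)\ge U\{\lambda m_i(1-\omega_i)-m_i\}.$$

Substitution in (14) yields

$$\tfrac12(\dot w+w)\ge U(\lambda m_1+\lambda m_2-1)(1-\omega_1-\omega_2)\ge0.$$

*Case $\eta>0$.* Put $\underline d_i=h_i\underline m_i$. Let $\underline W$ be the value of (9) at the same $(a_1,a_2)$ when $d_i$ is replaced by $\underline d_i$ in (9) and (10). Thus $\underline W/2=D\eta^2/2+\sum c_i\underline d_i-U$.

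Insert the third bound of (18) into (14), and eliminate $\omega_ic_id_i$ by (12). This gives

$$\frac{\dot w+w}2\ge\Big\{\frac{\dot D\eta^2}2+D\eta\sum a_i\omega_i\Big\}+\frac{\underline W}2+U\sum m_i\Big(1-\frac{\omega_j}{h_j}\Big).$$

By (13) and (11), $\eta\le a_1a_2$ and $D\eta\le h_1h_2$. Hence

$$\sum a_i\omega_i\ge\tfrac12\sum a_ih_i\ge\sqrt U\ge\sqrt D\,\eta,$$

and the expression in braces is nonnegative by (17). In view of (22), it remains to prove that

$$\underline W/2\ge-U\sum P_jm_i/2.\tag{31}$$

Since $z_i\le1$, we have $\underline m_i\le1/(\lambda+3)$, and so $\underline m_i/D\le(1+\lambda^2)\underline m_i\le\lambda$. Completing the square gives

$$\underline W=D\Big\{1-\sum a_i\Big(1-\frac{\underline d_i}D\Big)\Big\}^2+\sum a_i^2h_i^2s_i-2UJ\ge2U(\sqrt{s_1s_2}-J),$$

where

$$s_i=\frac{2\underline m_i}{h_i}\Big(1-\frac{\underline d_i}{2D}\Big)>0,\qquad J=1-\lambda\underline m_1-\lambda\underline m_2+\frac{\underline m_1\underline m_2}D.$$

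Put $N_i=\{(1-\lambda\underline m_i)^2+\underline m_i^2\}^{1/2}\le1$. By (17) and the Cauchy–Schwarz inequality, $J\le N_1N_2$.

The definition of $\underline m_i$ gives $1-(\lambda+1)\underline m_i=2\underline m_i/z_i$. Therefore

$$\begin{aligned}N_i^2&=\frac{2\underline m_i}{z_i}+\underline m_i\{(1+\lambda^2)\underline m_i-(\lambda-1)\}\\&\le\frac{2\underline m_i}{z_i}\Big(1+z_i\frac{2-\lambda}{\lambda+3}\Big)\le\frac{2\underline m_i}{z_i}\Big(1+\frac{m_i}2\Big).\end{aligned}$$

The last step uses $(2-\lambda)/(\lambda+3)\le1/(2\lambda+2)$ and $m_i\ge z_i/(\lambda+1)$.

Next, $1-\underline d_i/(2D)\ge(1+P_i)/2\ge h_i/(-\log p_i)$, because the arithmetic mean of $1$ and $P_i$ is at least their logarithmic mean. Since $h_i\le-\log p_i$, it follows that

$$s_i\ge\frac{2\underline m_i}{z_i\tau_i}\cdot\frac{1/p_i-1}{\log(1/p_i)}\ge\frac{2\underline m_i}{z_i\tau_i}\Big(1+\frac{h_i}2\Big).$$

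Finally, $h_j=(1-P_j)/\lambda\ge(1-P_j)m_i$ and $\tau_1\tau_2=1$, so

$$s_1s_2\ge N_1^2N_2^2\prod\frac{1+h_j/2}{1+m_i/2}\ge N_1^2N_2^2\prod\Big(1-\frac{P_jm_i}2\Big).$$

The factors in the last product lie in $(0,1]$. Hence

$$\sqrt{s_1s_2}\ge N_1N_2\Big(1-\sum P_jm_i/2\Big)\ge J-\sum P_jm_i/2.$$

This proves (31), and hence (30). $\square$

**Proof of Corollary 6.**

By continuity and Theorem 5 (ii), minimizers exist and lie in $[0,\lambda^*]$. The point $\lambda^*$ is excluded, because $\dot C=0$ and $\dot F>0$ there. Inequality (19) restates Theorem 5 (i). For $\lambda\le\lambda^*$ it gives $V_\lambda(t)\ge C(\lambda)V_0(t)\ge C(\lambda^*)V_0(t)$, which proves (20). $\square$

**Proof of Lemma 7.**

Under (2), $p_2\sim t$ and $x_1(y)=\{1-(p_2y)^\alpha\}^{1/\alpha}$. Hence $k_1(y)\sim(ty)^\alpha/\alpha$ uniformly in $y\in(0,1]$, and

$$h_1\sim\frac{t^\alpha}\alpha,\qquad d_1\sim\frac{t^\alpha}{\alpha(\alpha+\lambda)}.$$

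Also $h_2\le-\log p_2$, while $d_0>0$ does not depend on $t$. By (11), (24) and (25), the quantities $\eta$, $a_2$ and $d_0-d_2$ are all $O(t^\alpha|\log t|)$. In particular $a_1\to1$. By (11) and (24),

$$w=(1+a_1)d_1-a_2(d_0-d_2)\sim2d_1.$$

Since $A(t)\to1$, the first assertion follows.

Under (3) with $t=1/2$, we have $p_i=1/(2-\theta)$ and $x_i(y)=1-(1-p_i)y$. Hence $h_i\sim1-\theta$ and $d_1=d_2\sim(1-\theta)/(1+\lambda)$. By (11), $\eta=O((1-\theta)^2)$ and $w=(1+\eta)d_1-D\eta\sim d_1$. Since $A(1/2)\to1/2$, the second assertion follows. $\square$

**Proof of Theorem 8.**

(i) By Theorem 5 (ii), $\lambda^*$ dominates every larger exponent.

Let $0<\lambda\le\lambda^*$. Then $0<-\dot g/g\le1/(1+\lambda)$, so $\alpha=-g/\dot g-\lambda$ is at least $1$. For this $\alpha$, the strictly convex function $\log C_\alpha$ has zero derivative at $\lambda$. Thus $C_\alpha(\lambda)<C_\alpha(\mu)$ for each $\mu\ne\lambda$. By Lemma 7, $V_\lambda(t)<V_\mu(t)$ under (2) for small $t$, so $\mu$ does not dominate $\lambda$.

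For $\lambda=0$ and $\mu>0$, we have $C_\alpha(\mu)/C_\alpha(0)\to1/g(\mu)>1$ as $\alpha\to\infty$. The same argument applies with $\alpha$ large.

(ii) Under (3), Lemma 7 gives $V_\mu(1/2)/V_\lambda(1/2)\to C(\mu)/C(\lambda)$ as $\theta\uparrow1$. For (20), take $\lambda=0$ and $\mu=\lambda^*$.

(iii) Fix $\lambda'\in(0,\lambda^*)$. For $\theta$ close to $1$, we have $V_{\lambda^*}(1/2)<C(\lambda')V_0(1/2)$. By (19), $V_\lambda(1/2)\ge C(\lambda')V_0(1/2)$ for all $\lambda\le\lambda'$. Hence all minimizers lie in $(\lambda',\lambda^*)$. $\square$

## References

[1] Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations, *Journal of the Royal Statistical Society, Series B*, **26**, 211-252.

[2] Bücher, A., Dette, H. and Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence, *Annals of Statistics*, **39**, 1963-2006.

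[3] Capéraà, P., Fougères, A.-L. and Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas, *Biometrika*, **84**, 567-577.

[4] Deheuvels, P. (1991). On the limiting behavior of the Pickands estimator for bivariate extreme-value distributions, *Statistics & Probability Letters*, **12**, 429-439.

[5] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas, *Annals of Statistics*, **37**, 2990-3022.

[6] Gudendorf, G. and Segers, J. (2011). Nonparametric estimation of an extreme-value copula in arbitrary dimensions, *Journal of Multivariate Analysis*, **102**, 37-47.

[7] Gumbel, E. J. (1960). Bivariate exponential distributions, *Journal of the American Statistical Association*, **55**, 698-707.

[8] Marshall, A. W. and Olkin, I. (1967). A multivariate exponential distribution, *Journal of the American Statistical Association*, **62**, 30-44.

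[9] Molchanov, I. (2008). Convex geometry of max-stable distributions, *Extremes*, **11**, 235-259.

[10] Peng, L., Qian, L. and Yang, J. (2013). Weighted estimation of the dependence function for an extreme-value distribution, *Bernoulli*, **19**, 492-520.

[11] Pickands, J. (1981). Multivariate extreme value distributions, *Bulletin of the International Statistical Institute*, **49**, 859-878.

[12] Segers, J. (2007). Non-parametric inference for bivariate extreme-value copulas, in *Topics in Extreme Values* (M. Ahsanullah and S. N. U. A. Kirmani, eds.), Nova Science Publishers, New York.

[13] Suzukawa, A. (2019). Estimators of bivariate extreme value copulas, *Annals, Public Policy Studies* (Hokkaido University), **13**, 117-144. Earlier version: Hokkaido University Discussion Paper, Series A, No. 230 (2010).

[14] Tawn, J. A. (1988). Bivariate extreme value theory: Models and estimation, *Biometrika*, **75**, 397-415.

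## Abstract

A Box–Cox transformation with exponent $\lambda\ge0$ gives a class of estimators of the bivariate Pickands dependence function that contains the Pickands and Capéraà–Fougères–Genest estimators. For known margins and variance-minimizing weights, we compare the members of this class by pointwise asymptotic variance over all dependence functions. An exponent is admissible within the class exactly when $0\le\lambda\le\lambda^*$, where $\lambda^*\approx0.416$ minimizes the Catalan function $C(\lambda)=\Gamma(1+2\lambda)/\{\Gamma(1+\lambda)\Gamma(2+\lambda)\}$. Wherever the dependence function exceeds its lower bound, the variance divided by $C(\lambda)$ is strictly increasing on $[0,1]$, and the variance itself is strictly increasing on $[\lambda^*,\infty)$. The logistic and Marshall–Olkin models show that the resulting bounds are sharp.

## Keywords

admissibility, asymptotic efficiency, Box–Cox transformation, extreme value copula, Pickands dependence function
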